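# Linear Embeddings Cannot Compress the Held–Karp State Space: Limits of Value-based Guarantees for Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value-based reinforcement learning (RL) treats a combinatorial optimization (CO) problem as a Markov decision process (MDP) with exponentially many states, and approximates its optimal value function from a few state features. Davidovich, Shtern, Wasserkrug and Megiddo bound the resulting optimality gap in terms of an approximation error set by the state embedding. We determine how many features it takes to make this error small for the traveling salesman problem (TSP). For $d$ cities with distances 1 and 2, a linear embedding shared by all instances needs $2^{(1-o(1))d}$ features to reach additive error $o(d)$. To first order in the exponent, this is one feature per state. The bound is unconditional, and its threshold is sharp: any error proportional to $d$ allows an exponential saving. It follows that: (1) with a shared scheme, their guarantee for fitted value iteration is nontrivial on all these instances only with $2^{d-O(\sqrt{d\log d})}$ parameters; (2) a sharper analysis of the uniform value error or Bellman residual cannot certify near-optimality with exponentially fewer; and (3) on one fixed instance, networks with one hidden layer need exponential width or weights.

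## 1 Introduction

The dynamic program of Bellman [2] and of Held and Karp [3] solves the TSP by tabulating the best completion of every partial tour. Its state space $\mathcal S$ has about $d\,2^{d-2}$ elements. Value-based RL replaces this table by a parametrized function of $K\ll|\mathcal S|$ state features, fits the parameters from samples, and builds a tour greedily.

Davidovich et al. [1] analyze this procedure for general CO problems. They translate a family of instances into MDPs with a common state space, in which the instance affects only the rewards. They then split the error of fitted value iteration (FVI) into two parts. The estimation error vanishes with enough samples and gradient steps. The approximation error is fixed by the embedding, and their analysis leaves its size open. This term decides how far their guarantees can be improved, and it is the subject of this paper.

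Lower bounds in RL usually grant an accurate embedding and show that learning is still hard [4, 5]. Allender et al. [6] show, under a complexity assumption, that some factored MDPs have no succinct approximate value function. Neither line of work says whether the TSP has an accurate embedding of small dimension.

For the TSP itself, Jerrum and Snir [7] prove that the classical recursion is optimal among exact $(\min,+)$ circuits. Jukna and Seiwert [8] study approximation in that circuit model. A linear embedding is outside the model, since it allows cancellation and its coefficients may be arbitrary functions of the instance.

The closest recent result is due to Pelleriti and Pokutta [9]. Using sparse parity systems, they show that linear and semidefinite formulations of the $(1,2)$-TSP within a factor $1.0088$ have size $2^{\Omega(d)}$. Their matrix pairs instances with complete tours and has polynomial ordinary rank. Ours pairs instances with states, and we bound its approximate ordinary rank. We know of no earlier bound on this quantity.

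Several of our tools are established. Orthogonality arguments against fixed feature spaces appear in [10, 11], and their use with dual test functions in [12]. Sparse parity systems are a standard source of functions that low-degree arguments cannot handle [13]. Gadget reductions to the $(1,2)$-TSP go back to [14]. Such reductions spend many cities on each input bit, which loses a constant factor in the exponent. The main step here is a reduction that spends $1+o(1)$ cities per bit and still produces a large gap.

**Contribution.** First, we prove that the least dimension of a shared embedding with additive error $\delta$ is $|\mathcal S|^{1-o(1)}$ if and only if $\delta=o(d)$. We give quantitative bounds on both sides of this threshold.

Second, we apply the result to RL training. It covers every shared scheme admitted by the FVI theorem of [1], whatever the sampling distribution and norm weights. We extend it to several kinds of instance-dependent and nonlinear schemes. We also show that single-constraint knapsack and planar Euclidean TSP have much smaller embeddings, so the number of states alone does not cause the obstruction.

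**Overview.** §2 explains the construction on a single parity. §3 states the main theorem and the steps of its proof. §4 derives the consequences for training and treats the additional examples, and §5 concludes. The proofs for §3 and §4 are in Appendices A.1 and A.2.

### 1.1 Mathematical Notation

We write $\langle d\rangle=\{0,\dots,d-1\}$ and $\log=\log_2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. On $\mathbb F_2^J$, $\operatorname{dist}$ is the Hamming distance.

For a finite set $D$, expectations are over a uniform subset $X\subseteq D$ unless stated otherwise. The characters $\chi_T(X)=(-1)^{|X\cap T|}$, $T\subseteq D$, form an orthonormal basis for the inner product $\mathbb E[gh]$. We write $\hat g(T)=\mathbb E[g\chi_T]$.

## 2 Prologue: Reading a Parity from a Tour

Give cost 1 to the edges of a complete bipartite graph with sides $L$ and $R$, and cost 2 to all other pairs. A path from $L$ to $R$ can cover the unvisited cities by unit steps exactly when the two sides contain equally many of them. If the sides have equal size and the unvisited set is random, the imbalance is typically $O(\sqrt d)$.

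Now add about $\sqrt{d\log d}$ small gadgets, each of which must stand in for either one city of $L$ or one city of $R$. These gadgets can cancel any typical imbalance, provided its parity is right. The cost of completing the tour therefore reveals the parity of the number of unvisited cities in $L\cup R$.

The instance is free to choose which half of the cities form $L\cup R$. This gives $2^{(1-o(1))d}$ orthogonal parities, and no small linear space correlates with all of them.

A single wrong parity has constant cost, so this argument tolerates only constant error. To tolerate more, we use many bipartite blocks and tie their parities together by the checks of an error-correcting code.

**Theorem 2.1 (Informal).** *A linear embedding that predicts all TSP completion costs to within a vanishing fraction of the tour length has as many dimensions as the Held–Karp table has entries, up to a factor $2^{o(d)}$.*

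## 3 The Embedding Dimension of the TSP

### 3.1 Preliminaries

We use the MDP of [1, §3.4.1]. The cities are $\langle d\rangle$, with home city $0$ and $d\ge4$. A state $s(U,b)$ records the current city $b\ne0$ and the set $U\subseteq\langle d\rangle\setminus\{0,b\}$ of unvisited cities. There are four more states: the empty route, the route consisting of the home city, the completed tour, and an absorbing state $s_\infty$. Thus $|\mathcal S|=(d-1)2^{d-2}+4$.

For a cost matrix $c$, a legal move earns minus its cost. An illegal move leads to $s_\infty$ with a large penalty. The optimal value function is
$$V_c^*(s(U,b))=-\min\{\text{cost of a path from $b$ to $0$ whose interior is exactly $U$}\}.$$

Let $\mathcal V^0$ be the space of real functions on $\mathcal S$ that vanish at $s_\infty$. The undiscounted Bellman map $B_c$ acts on $\mathcal V^0$ and is nonexpansive in $\|\cdot\|_\infty$. Every trajectory is absorbed within $d+2$ steps, so $B_c^{d+2}V=V_c^*$ for all $V\in\mathcal V^0$.

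Let $\mathcal C_d$ be the set of symmetric cost matrices with zero diagonal and all other entries in $\{1,2\}$. These are metrics. Every tour costs between $d$ and $2d$, so an optimality gap of $d$ is trivial, and $\|V_c^*\|_\infty\le2d$.

**Definition 3.1.** A function $V\in\mathcal V^0$ is *$\delta$-accurate* for $c$ if $\|V-V_c^*\|_\infty\le\delta$. The *embedding dimension* $K_d(\delta)$ is the least dimension of a linear subspace of $\mathcal V^0$ that contains a $\delta$-accurate function for every $c\in\mathcal C_d$.

Equivalently, $K_d(\delta)$ is the least $K$ for which one embedding $\phi:\mathcal S\to\mathbb R^K$ gives $\delta$-accurate functions $\phi(s)^\top\theta_c$ for all $c$. Neither $\phi$ nor $\theta_c$ is restricted in magnitude or computational cost.

### 3.2 The Threshold for Compression

**Theorem 3.2.** *There is an absolute constant $C$ such that the following hold.*

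*(i) If $0\le\delta\le\frac d{2(d+1)}$, then $\log K_d(\delta)\ge d-C\sqrt{d\log d}$.*

*(ii) If $\delta$ is an integer with $1\le\delta\le d/4$, and $\epsilon=\delta/d$, then*
$$\Big(1-C\epsilon^{1/3}\log\tfrac1\epsilon\Big)d\ \le\ \log K_d(\delta)\ \le\ \Big(1-\epsilon\log\tfrac1\epsilon\Big)d+C\log d.$$

*In particular, $K_d(\delta)=|\mathcal S|^{1-o(1)}$ if and only if $\delta=o(d)$.*

The upper bound comes from aggregating states with nearby unvisited sets. The rest of this section describes the lower bound.

### 3.3 From Parity Checks to Tours

A *check system* consists of integers $1\le m\le J$ and $t\ge3$, together with nonzero vectors $h_1,\dots,h_p\in\mathbb F_2^J$ of weight at most $t$. Let $H$ be their span.

Take a set $D=D_1\sqcup\dots\sqcup D_m$ of *data cities*, with $|D_j|=2k$ and $n=|D|=2km$. For $X\subseteq D$, define $y(X)\in\mathbb F_2^J$ by
$$y_j(X)=|X\cap D_j|\bmod2\quad(j\le m),\qquad y_j(X)=0\quad(j>m).$$

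Let $G$ be a graph on $D\sqcup Z$, where the *auxiliary* set $Z$ contains the cities $0$ and $1$. Consider the orderings of $X\cup Z$ that start at $1$ and end at $0$. Let $f(X)$ be the least number of consecutive pairs in such an ordering that are not edges of $G$. Inserting or deleting one data city increases $f$ by at most 2.

**Lemma 3.3.** *For every check system and all integers $k,\Delta\ge1$, there is such a graph in which $|Z|\le25(pt+J\Delta)$, the size $|Z|$ does not depend on $k$, and*

*(i) $\operatorname{dist}(y(X),H)\le2t\,f(X)$ for every $X\subseteq D$;*

*(ii) $\mathbb E[f(X)\mid y(X)\in H]\le8n\,e^{-\Delta^2/k}$.*

We will take $\Delta$ slightly larger than $\sqrt k$, so almost all cities are data cities.

For $d\ge n+|Z|$, add isolated vertices until $G$ has $d$ vertices. Give its edges cost 1 and all other pairs cost 2. This defines $c\in\mathcal C_d$. At the states $s_X=s((X\cup Z)\setminus\{0,1\},1)$ we have
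$$V_c^*(s_X)=-\big(|X|+|Z|-1+f(X)\big).\tag{1}$$

### 3.4 From Tours to Dimension

We need sparse checks whose dual words all have close to half of their first $m$ coordinates equal to one. We obtain them from Gallager's codes [16] by the familiar bias amplification through sums of coordinates (cf. [17]).

**Lemma 3.4.** *There is an absolute constant $C_0$ with the following property. For $0<\eta\le1/16$ and every multiple $q\ge C_0$ of 6, there is a check system with*
$$m=\lceil2q/\eta\rceil,\qquad p\le J=m+q,\qquad t=\lceil C_0\log(1/\eta)\rceil,$$
*such that $q/2\le\dim H^\perp\le q$. Moreover, every nonzero $w\in H^\perp$ has between $(\frac12-\sqrt\eta)m$ and $(\frac12+\sqrt\eta)m$ ones among its first $m$ coordinates.*

Together, the two lemmas force every accurate function to correlate with characters of degree close to $n/2$.

**Proposition 3.5.** *There is an absolute $\epsilon_0>0$ such that the following holds. Let $1\le\delta\le\epsilon_0d$ be an integer, and put $\epsilon=\delta/d$ and $\eta=\epsilon^{1/3}\log(1/\epsilon)$. There are an instance $c\in\mathcal C_d$ of the form above, with $n\ge(1-O(\eta))d$, and a function $\psi=\sum_{T\in\mathcal T}a_T\chi_T$ such that*

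*(i) $|\mathcal T|\le2^{O(\eta d)}$ and $|a_T|\le(4\eta)^{\delta/2}\le\epsilon^{\delta/8}$;*

*(ii) each $T\in\mathcal T$ is a union of sets $D_j$, and $\big||T|-n/2\big|\le\sqrt\eta\,n$;*

*(iii) $\mathbb E[V(s_X)\psi(X)]\ge1$ for every $V$ that is $\delta$-accurate for $c$.*

Relabeling the data cities moves each $T$ uniformly over the sets of its size. This turns a correlation into a dimension bound.

**Lemma 3.6.** *Let $c$ be an instance of the form above and let $\delta\le d$. Let $\psi=\sum_{T\in\mathcal T}a_T\chi_T$, where $|a_T|\le1$ and $\binom n{|T|}\ge\Lambda$ for all $T\in\mathcal T$. If $\mathbb E[V(s_X)\psi(X)]\ge\xi>0$ for every $V$ that is $\delta$-accurate for $c$, then*
$$K_d(\delta)\ge\frac{\xi^2\Lambda}{9d^2|\mathcal T|^2}.$$

## 4 Consequences for RL Training

### 4.1 Convex Approximation Schemes

An approximation scheme in [1] is a set $\mathcal V_\Theta=\{V_\theta:\theta\in\Theta\}\subset\mathcal V^0$, with $\Theta\subset\mathbb R^N$ compact. The FVI theorem [1, Theorem 4.11] assumes, among other things, that $\theta\mapsto V_\theta$ is Lipschitz and that $\mathcal V_\Theta$ is convex. We call a scheme with these two properties a *convex scheme*.

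Errors in [1] are measured by $\|V\|_{\tau,\infty}=\max_s|V(s)|/\tau(s)$, for positive weights with maximum $\tau_0$. The bound of [1, Theorem 3.13] on the optimality gap of the greedy tour is at best
$$\Gamma_\tau(V,c)=2(d+2)\,\tau_0\,\|V-V_c^*\|_{\tau,\infty}.$$

**Corollary 4.1.** *Let $\mathcal V_\Theta$ be a convex scheme with $N$ parameters, shared by all $c\in\mathcal C_d$.*

*(i) If every $c$ admits weights $\tau$ and some $V\in\mathcal V_\Theta$ with $\Gamma_\tau(V,c)<d$, then $N\ge2^{d-C\sqrt{d\log d}}-1$.*

*(ii) For every $a>0$ there is $\epsilon>0$ such that, if $d$ is large and $N\le2^{(1-a)d}$, then some $c\in\mathcal C_d$ satisfies*
$$\min_{V\in\mathcal V_\Theta}\|V-V_c^*\|_\infty\ge2\epsilon d,\qquad\min_{V\in\mathcal V_\Theta}\|B_cV-V\|_\infty\ge\epsilon,$$
$$\max_{V\in\mathcal V_\Theta}\ \min_{V'\in\mathcal V_\Theta}\|B_cV-V'\|_\infty\ge\epsilon.$$

Part (i) concerns the guarantee as stated in [1]. Part (ii) limits possible improvements. One could remove the estimation error, the contraction factor $1/(1-\gamma)$ arising from [1, Proposition 4.5], and the factor $2(d+2)$. The remaining error would still be a constant fraction of the optimal tour length. The same is true of a bound proportional to the horizon times the uniform Bellman residual, or times the uniform inherent Bellman error.

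**Remark 4.2.** The scheme attaining the upper bound of Theorem 3.2 meets the contraction hypothesis [1, Assumption 6]. This holds for every fully supported sampling distribution and every strictly decreasing sequence of layer weights. Indeed, its projection averages over classes that each lie in one layer, so it is nonexpansive in $\|\cdot\|_{\tau,\infty}$, as usual for aggregation [18]. The map $B_c$ is a contraction in that norm by [1, Proposition 3.6].

### 4.2 Instance-Dependent and Nonlinear Schemes

The training analysis in [1] fixes one instance, so it permits features tailored to that instance. A lower bound must restrict this dependence, since the single feature $V_c^*$ is exact.

Moderate dependence is already covered by Theorem 3.2. View a feature $\phi_i(s;c)$ as a matrix indexed by states and instances. If linear combinations of these features are $\delta$-accurate for all $c$, then adding their column spaces gives
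$$\sum_i\operatorname{rank}\phi_i\ge K_d(\delta).$$
For example, a polynomial of degree $r$ in the entries of $c$, with arbitrary state-dependent coefficients, has rank at most $d^{2r}$. For $r=o(d/\log d)$, error $o(d)$ therefore still requires $2^{(1-o(1))d}$ such features.

The construction also gives a bound for one fixed instance. Its proof uses noise to defeat product tests, an idea developed in [19].

**Theorem 4.3.** *Let $c$ and $\delta$ be as in Proposition 3.5. Split $D=D'\sqcup D''$ so that each part contains half of every $D_j$. If $V$ is $\delta$-accurate for $c$, then the matrix $\big(V(s_{X'\cup X''})\big)_{X'\subseteq D',\,X''\subseteq D''}$ has rank at least $(d/\delta)^{\delta/4}/(9d^2)$.*

Call an embedding *pooled, with scale $R\ge1$*, if
$$\phi(s(U,b))=e_b+\sum_{u\in U}e_{u,b}\in\mathbb R^K,\qquad\|e_{u,b}\|_\infty\le R.$$
The vectors $e_b$ and $e_{u,b}$ may be produced from the instance by any encoder.

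**Corollary 4.4.** *There is an absolute $\epsilon_1>0$ such that, for every large $d$, some $c\in\mathcal C_d$ has the following property. Suppose that $V$ is $\epsilon_1d$-accurate for $c$ and equals $v\circ\phi$ on the states $s(U,b)$, where $\phi$ is pooled with scale $R$.*

*(i) If $v$ is 1-Lipschitz for $\|\cdot\|_\infty$, then $K\log(2R)=\Omega(d)$.*

*(ii) If $v(z)=\sum_{i=1}^Kv_i(z_i)$ with each $v_i$ 1-Lipschitz, then $K^2R\ge2^{\Omega(d)}$.*

Part (i) allows a decoder of any depth. Part (ii) includes ReLU networks with one hidden layer of width $K$ on the indicator vectors of $U$ and $b$. For these, the magnitudes of the output weights are absorbed into $R$.

### 4.3 Additional Examples

The experiments in [1] use single-constraint knapsack and planar Euclidean TSP. Short adaptations of known arguments show that both behave differently from $\mathcal C_d$.

For knapsack, fix nonnegative weights and a capacity for $d$ items, and let the profits $c$ vary. A state records the number of items decided and the weight used. The next bound rests on the small approximate rank of threshold matrices (cf. [20]).

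**Proposition 4.5.** *For single-constraint knapsack and $0<\epsilon<1$, one linear embedding of dimension $O(d\,\epsilon^{-2}\log^3|\mathcal S|)$ approximates every $V_c^*$ uniformly within $\epsilon\,\mathrm{OPT}(c)$.*

For 0–1 knapsack this dimension is $O(d^4/\epsilon^2)$, although the number of states can be exponential.

For the Euclidean TSP, optimal tours through uniformly random points of the unit square have length of order $\sqrt d$. Karp's dissection [21] gives an embedding at that scale.

**Proposition 4.6.** *For $0<\epsilon<1$, one linear embedding of dimension at most $d^{\lceil1/\epsilon^2\rceil}+3$ approximates $V_c^*$ uniformly within $O(\epsilon\sqrt d+1)$, for every Euclidean instance in $[0,1]^2$.*

## 5 Summary and Outlook

A shared linear embedding saves an exponential factor over the Held–Karp table for the $(1,2)$-TSP exactly when it is allowed an error proportional to the tour length. Below that error, no improvement in sampling or optimization makes the guarantees of [1] efficient for a shared convex scheme.

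Our bounds concern the accuracy of value functions, and hence the guarantees derived from that accuracy. They do not show that training must return a poor tour. One feature per current city, with suitable weights, already makes any prescribed tour greedy. A theory of small shared embeddings for the metric TSP must therefore use something other than uniform value error, such as the ranking of actions along the decoded route.

We have not determined the second-order term. For small fixed $\epsilon$ and large $d$, the saving $1-d^{-1}\log K_d(\epsilon d)$ lies between orders $\epsilon\log(1/\epsilon)$ and $\epsilon^{1/3}\log(1/\epsilon)$. Closing this gap would show whether general linear features improve substantially on our aggregation scheme.

## References

[1] O. Davidovich, S. Shtern, S. Wasserkrug, N. Megiddo. Heuristics for combinatorial optimization via value-based reinforcement learning: A unified framework and analysis. arXiv:2512.08601, 2025.

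[2] R. Bellman. Dynamic programming treatment of the travelling salesman problem. *J. ACM* 9, 1962.

[3] M. Held, R. M. Karp. A dynamic programming approach to sequencing problems. *J. SIAM* 10, 1962.

[4] S. S. Du, S. M. Kakade, R. Wang, L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

[5] G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

[6] E. Allender, S. Arora, M. Kearns, C. Moore, A. Russell. A note on the representational incompatibility of function approximation and factored dynamics. *NIPS*, 2002.

[7] M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM* 29, 1982.

[8] S. Jukna, H. Seiwert. Approximation limitations of pure dynamic programming. *SIAM J. Comput.* 49, 2020.

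[9] N. Pelleriti, S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[10] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.

[11] A. R. Klivans, A. A. Sherstov. Lower bounds for agnostic learning via approximate rank. *Comput. Complexity* 19, 2010.

[12] A. A. Sherstov. The pattern matrix method. *SIAM J. Comput.* 40, 2011.

[13] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.* 259, 2001.

[14] C. H. Papadimitriou, M. Yannakakis. The traveling salesman problem with distances one and two. *Math. Oper. Res.* 18, 1993.

[15] C. H. Papadimitriou, K. Steiglitz. *Combinatorial Optimization: Algorithms and Complexity*. Prentice-Hall, 1982.

[16] R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

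[17] J. Naor, M. Naor. Small-bias probability spaces: Efficient constructions and applications. *SIAM J. Comput.* 22, 1993.

[18] J. N. Tsitsiklis, B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning* 22, 1996.

[19] E. Haramaty, C. H. Lee, E. Viola. Bounded independence plus noise fools products. *SIAM J. Comput.* 47, 2018.

[20] N. Alon, T. Lee, A. Shraibman, S. Vempala. The approximate rank of a matrix and its algorithmic applications. *STOC*, 2013.

[21] R. M. Karp. Probabilistic analysis of partitioning algorithms for the traveling-salesman problem in the plane. *Math. Oper. Res.* 2, 1977.

[22] W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

## A Proofs

### A.1 Proofs of Section 3

**Proof of Lemma 3.3.** We describe the components, assemble $G$, and then verify (i) and (ii).

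*Diamonds.* We use the diamond of Papadimitriou and Steiglitz [15]. It is the 8-cycle
$$\mathsf n,\ \mathsf x,\ \mathsf w,\ \mathsf v,\ \mathsf s,\ \mathsf y,\ \mathsf e,\ \mathsf u$$
with the chord $\mathsf{uv}$. Only the ports $\mathsf n,\mathsf s,\mathsf e,\mathsf w$ have neighbors outside the diamond.

Suppose a path passes through all eight vertices and uses two edges of $G$ at each. It uses both edges at $\mathsf x$ and both at $\mathsf y$. It also uses $\mathsf{uv}$, since otherwise it would contain the 8-cycle. It cannot use both $\mathsf{un}$ and $\mathsf{vw}$, or both $\mathsf{ue}$ and $\mathsf{vs}$, since either pair closes a 5-cycle. Its edges within the diamond therefore form one of the two paths
$$\mathsf{w\,x\,n\,u\,v\,s\,y\,e}\quad\text{(horizontal)},\qquad\mathsf{n\,x\,w\,v\,u\,e\,y\,s}\quad\text{(vertical)}.$$
The two end ports have one outside edge each, and the other ports have none.

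*Switches.* A switch is a row of $r\ge1$ diamonds joined by the edges $\mathsf e_i\mathsf w_{i+1}$. The joined ports have no other outside neighbors. If every diamond is traversed as above, then all are horizontal or all are vertical. This is because $\mathsf e_i\mathsf w_{i+1}$ is used exactly when diamond $i$ is horizontal, and also exactly when diamond $i+1$ is.

The switch has one *long token*, with ends $\mathsf w_1,\mathsf e_r$, and $r$ *short tokens*, with ends $\mathsf n_i,\mathsf s_i$. The long token is *active* in the horizontal mode, and the short tokens are active in the vertical mode. In either mode, the active tokens give disjoint paths between their ends that together cover the switch.

*Bins.* For $1\le j\le J$, bin $j$ is a complete bipartite graph with sides $L_j$ and $R_j$. Each side contains $k$ cities of $D_j$ if $j\le m$, together with auxiliary padding vertices specified below. A vertex $\mathrm{in}_j$ is adjacent to all of $L_j$, and a vertex $\mathrm{out}_j$ to all of $R_j$. For $j<J$ we add the *link* $\mathrm{out}_j,\mathrm{mid}_j,\mathrm{in}_{j+1}$, a path whose middle vertex has degree two. The terminals are $\mathrm{in}_1=1$ and $\mathrm{out}_J=0$.

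Each token is assigned a bin $j$ and a sign. Both ends of a positive token are joined to all of $R_j$. Both ends of a negative token are joined to all of $L_j$.

*Assembly.*

1. For each check $h_i$, list its support as $j_0,\dots,j_r$. If the support is a single index $j$, use the list $j,j,j$. Create a switch of $r$ diamonds, all of whose tokens are positive. Put the long token in bin $j_0$ and the short tokens in bins $j_1,\dots,j_r$. Let $\nu_j$ be the total number of these *check tokens* in bin $j$, so that $\sum_j\nu_j\le pt$.
2. Choose $\alpha_j\in\{\nu_j+\Delta,\nu_j+\Delta+1\}$ with the same parity as the number of long check tokens in bin $j$. Give bin $j$ exactly $\alpha_j$ *absorbers*. An absorber is a one-diamond switch with a positive long token and a negative short token, both in bin $j$.
3. Put $\nu_j+\alpha_j+1$ padding vertices on each side of bin $j$.

The number of auxiliary vertices does not depend on $k$. Counting check switches, absorbers, padding, and links with terminals in turn,
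$$|Z|\le8pt+8\big(pt+J(\Delta+1)\big)+2\big(2pt+J(\Delta+2)\big)+3J\le25(pt+J\Delta).$$

*Balance.* Put $I_j(X)=|X\cap L_j|-|X\cap R_j|$. Given modes for the switches with a token in bin $j$, let $A_j^+$ and $A_j^-$ count the active positive and negative tokens in that bin. Call the bin *balanced* if
$$I_j(X)+A_j^+-A_j^-=0.\tag{2}$$

Let $z_i=1$ if check switch $i$ is vertical, and $z_i=0$ otherwise. Modulo 2, this switch has $\mathbf 1[j_0=j]+z_ih_i(j)$ active tokens in bin $j$. Each absorber has exactly one active token. The parity of $\alpha_j$ cancels the terms $\mathbf 1[j_0=j]$, so
$$I_j(X)+A_j^+-A_j^-\equiv y_j(X)+\sum_iz_ih_i(j)\pmod2.\tag{3}$$

*Proof of (i).* Take an optimal ordering of $X\cup Z$ and view it as a path. Call a vertex *bad* if it belongs to a consecutive pair that is not an edge of $G$. There are at most $2f(X)$ bad vertices. Every switch without bad vertices has a mode. Define $z_i$ from that mode for such check switches, and set $z_i=0$ for the others.

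Call bin $j$ *clean* if there is no bad vertex in its sides, in its adjacent links or terminals, or in any switch with a token in it. A bad vertex affects at most $t$ bins, so at most $2tf(X)$ bins are not clean.

In a clean bin, the path has exactly one edge from $\mathrm{in}_j$ to $L_j$ and exactly one from $\mathrm{out}_j$ to $R_j$. Let $n_L$ and $n_R$ count the vertices of $X\cup Z$ on the two sides. Let $E$ count the path edges between the sides. Summing degrees gives
$$2n_L=E+1+2A_j^-,\qquad2n_R=E+1+2A_j^+.$$
Since $n_L-n_R=I_j(X)$, the bin is balanced. By (3), $y(X)$ agrees with $\sum_iz_ih_i\in H$ at every clean bin. This proves (i).

*Proof of (ii).* First suppose that $y(X)=\sum_iz_ih_i$ and that $|I_j(X)|\le\Delta$ for all $j$. We show that $f(X)=0$.

Set the check switches according to $z$. In bin $j$, add $I_j(X)$ to the number of active check tokens. This sum has absolute value at most $\Delta+\nu_j\le\alpha_j$, and by (3) it has the parity of $\alpha_j$. Each absorber contributes $+1$ or $-1$ as we choose, so we can arrange (2).

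Each side has more vertices than the bin has active tokens. We traverse the bin as follows.

- Go from $\mathrm{in}_j$ to $L_j$. Traverse the active negative tokens one by one, returning to a new vertex of $L_j$ after each.
- Cross to $R_j$. Traverse the active positive tokens, returning to a new vertex of $R_j$ after each.
- By (2), each side has $n_L-A_j^--1=n_R-A_j^+-1\ge0$ vertices left. Visit them alternately, ending in $R_j$, and leave through $\mathrm{out}_j$.

The links join these paths into a Hamiltonian path of $G[X\cup Z]$ from $1$ to $0$. Hence $f(X)=0$.

Now take any $X$ with $y(X)\in H$. From each bin with $|I_j(X)|>\Delta$, delete an even number of cities of $X$ so that at most one remains. This preserves $y(X)$ and reduces to the previous case. Reinserting the deleted cities gives
$$f(X)\le4k\,\big|\{j:|I_j(X)|>\Delta\}\big|.$$

For uniform $X$, Hoeffding's inequality gives $\Pr[|I_j(X)|>\Delta]\le2e^{-\Delta^2/k}$. Given $y(X)$, the set $X\cap D_j$ is uniform among the subsets of one parity, which at most doubles this probability. Summing over the $m$ data bins bounds the conditional expectation by $16km\,e^{-\Delta^2/k}=8n\,e^{-\Delta^2/k}$. ∎

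**Proof of Lemma 3.4.** We use the following result of Gallager [16, Chapter 2]. There is an absolute $\kappa>0$ such that, for every sufficiently large multiple $q$ of 6, some code $W\subseteq\mathbb F_2^q$ defined by $q/2$ parity checks of weight 6 has minimum distance at least $\kappa q$. In particular, $\dim W\ge q/2$.

Put $\beta=\sqrt\eta$ and $t'=\lceil\kappa^{-1}\ln(1/\beta)\rceil$. Draw $g_1,\dots,g_m\in\mathbb F_2^q$ independently. Each is a sum of $t'$ independent vectors, and each summand is zero with probability $1/2$ and a uniform unit vector otherwise. If $u\in W$ has relative weight $\rho\ge\kappa$, then
$$\mathbb E(-1)^{\langle g_j,u\rangle}=(1-\rho)^{t'}\in[0,\beta].$$
Thus $\Pr[\langle g_j,u\rangle=1]$ is within $\beta/2$ of $1/2$.

By Hoeffding's inequality, the fraction of indices $j$ with $\langle g_j,u\rangle=1$ differs from $1/2$ by more than $\beta$ with probability at most $2e^{-m\beta^2/2}\le2e^{-q}$. Since $2^{q+1}e^{-q}<1$, one choice of the $g_j$ works for every nonzero $u\in W$.

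Write vectors of $\mathbb F_2^{m+q}$ as $(w_1,\dots,w_m,u)$. Take as checks the $q/2$ checks of $W$ on $u$, and the $m$ checks $w_j+\langle g_j,u\rangle=0$. They are nonzero and have weight at most $\max\{6,t'+1\}\le t$ for a suitable $C_0$. Finally,
$$H^\perp=\{(\langle g_1,u\rangle,\dots,\langle g_m,u\rangle,u):u\in W\},$$
which has the stated dimension and weights. ∎

**Proof of Proposition 3.5.** Throughout, $\epsilon_0$ is sufficiently small. In particular, $\eta\le1/16$ and $4\eta\le\epsilon^{1/4}$.

*Parameters.* Put $\ell=\log(1/\epsilon)$ and $t=\lceil C_0\log(1/\eta)\rceil=O(\ell)$. Apply Lemma 3.4 with $q=54\,t\delta\lceil\ell\rceil$. Then
$$q=O(\epsilon\ell^2d),\qquad m=O(\epsilon^{2/3}\ell d),\qquad p\le J\le2m\le d.$$
Apply Lemma 3.3 with $\Delta=\lceil\sqrt{d\ell/m}\rceil$. Its auxiliary set has size
$$|Z|=O\big(m\ell+\sqrt{md\ell}\big)=O(\eta^2d+\eta d)=O(\eta d).$$
Set $k=\lfloor(d-|Z|)/(2m)\rfloor\ge1$. Then $n\ge d-|Z|-2m\ge(1-O(\eta))d$. Let $c$ be the resulting instance.

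*The test function.* For $w\in H^\perp$, let $T_w$ be the union of the sets $D_j$ with $j\le m$ and $w_j=1$. Then $\chi_{T_w}(X)=(-1)^{\langle w,y(X)\rangle}$. For $w\ne0$, Lemma 3.4 gives $\big||T_w|-n/2\big|\le\sqrt\eta\,n$. In particular $T_w\ne\emptyset$, and by linearity the sets $T_w$ are distinct.

Relative to the uniform distribution on all subsets, the uniform distribution on $\{X:y(X)\in H\}$ has density $\sum_{w\in H^\perp}\chi_{T_w}$. Draw a set from it. Then toggle the membership of a uniformly random data city, independently $\delta$ times, and call the resulting distribution $\mu$.

Each toggle multiplies the coefficient of $\chi_T$ by $1-2|T|/n$. Hence $\mu$ has density $1+\psi$, where
$$\psi=\sum_{w\in H^\perp\setminus\{0\}}\Big(1-\frac{2|T_w|}n\Big)^{\delta}\chi_{T_w}.$$
Since $|H^\perp|\le2^q$ and $q=O(\eta d)$, properties (i) and (ii) hold. Also $\mathbb E|\psi|\le2$, since $\psi$ is a difference of two densities.

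*The mean of $f$ under $\mu$.* Since $k\le d/(2m)$, we have $\Delta^2/k\ge2\ell$. By Lemma 3.3(ii), the mean of $f$ before toggling is at most $8d\epsilon^2\le\delta$. Each toggle adds at most 2, so $\mathbb E_\mu f\le3\delta$.

*The mean of $f$ under the uniform distribution.* We have $\mathbb E\chi_{T_w}=0$ for every nonzero $w\in H^\perp$. Therefore $y(X)+H$ is uniform over the $|H^\perp|\ge2^{q/2}$ cosets of $H$.

If $f(X)\le12\delta$, then by Lemma 3.3(i) this coset contains a vector of weight at most $r=24t\delta$. Note that $r\le q\le J$. The number of such vectors is at most
$$(eJ/r)^r\le(d/\delta)^r=2^{24t\delta\ell}\le2^{q/2-1}.$$
Hence $\Pr[f(X)\le12\delta]\le1/2$, and $\mathbb Ef\ge6\delta$.

*Correlation.* Every character in $\psi$ has degree at least two, so $\psi$ is orthogonal to the constants and to $|X|$. By (1),
$$\mathbb E[V_c^*(s_X)\psi(X)]=\mathbb Ef-\mathbb E_\mu f\ge3\delta.$$
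Replacing $V_c^*$ by a $\delta$-accurate function changes this by at most $\delta\,\mathbb E|\psi|\le2\delta$. The result is at least $\delta\ge1$, which proves (iii). ∎

**Proof of Lemma 3.6.** Let $\mathcal U$ be a subspace of dimension $K$ as in Definition 3.1. Restrict its functions to the states $s_X$, and let $P$ be the orthogonal projection onto the restricted space. Then
$$\sum_{T\subseteq D}\|P\chi_T\|_2^2=\operatorname{tr}P\le K.\tag{4}$$

For a permutation $\pi$ of $D$, let $c^\pi\in\mathcal C_d$ be the relabeled instance, and put $\psi^\pi=\sum_{T\in\mathcal T}a_T\chi_{\pi(T)}$. By symmetry, the hypothesis holds for the pair $(c^\pi,\psi^\pi)$.

Choose $V\in\mathcal U$ that is $\delta$-accurate for $c^\pi$. Since $\|V\|_\infty\le3d$,
$$\xi\le\mathbb E[V(s_X)\,(P\psi^\pi)(X)]\le3d\,\|P\psi^\pi\|_2.$$
The triangle and Cauchy–Schwarz inequalities give
$$\frac{\xi^2}{9d^2}\le|\mathcal T|\sum_{T\in\mathcal T}\|P\chi_{\pi(T)}\|_2^2.$$
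For uniform $\pi$, the set $\pi(T)$ is uniform over at least $\Lambda$ sets. By (4), the right-hand side has mean at most $|\mathcal T|^2K/\Lambda$. ∎

**Proof of Theorem 3.2.** Since $\|V_c^*\|_\infty\ge d$, we have $K_d(\delta)\ge1$ in both ranges. By enlarging $C$, it therefore suffices to prove (i) for large $d$, and the lower bound in (ii) for $\epsilon\le\epsilon_0$.

*Part (i).* Take $J=m=2$, $t=3$ and the single check $h_1=(0,1)$. Put $\Delta=\lceil\sqrt{d\ln d}\rceil$ and $k=\lfloor(d-|Z|)/4\rfloor$. Then $n=d-O(\sqrt{d\log d})$ and $\Delta^2/k\ge4\ln d$.

Here $y(X)\in H$ exactly when $|X\cap D_1|$ is even. By Lemma 3.3, the integer $f(X)$ is at least 1 in the odd case, and has mean at most $8d^{-3}$ in the even case. Put $\psi=\chi_{D_1}$. By (1), every $\delta$-accurate $V$ satisfies
$$\mathbb E[V(s_X)\psi(X)]\ge\frac12-\frac4{d^3}-\frac d{2(d+1)}\ge\frac1{4d}.$$
Now apply Lemma 3.6 with $|\mathcal T|=1$ and $\Lambda=\binom n{n/2}\ge2^n/(n+1)$.

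*Lower bound in (ii).* Let $H_2$ be the binary entropy function. We use the standard inequalities $\binom n{xn}\ge2^{nH_2(x)}/(n+1)$ and $H_2(x)\ge4x(1-x)$. For the sets in Proposition 3.5, they allow $\Lambda=2^{(1-4\eta)n}/(n+1)$. Lemma 3.6 with $\xi=1$ gives
$$\log K_d(\delta)\ge(1-4\eta)n-O(\eta d)-O(\log d)\ge(1-O(\eta))d,$$
where the last step uses $\eta d\ge d^{2/3}$.

*Upper bound in (ii).* Choose $\lceil d\,2^d/\binom d\delta\rceil$ independent uniform subsets of $\langle d\rangle$ as centers. A fixed set has no center within Hamming distance $\delta$ with probability at most $e^{-d}$. Since $2^de^{-d}<1$, some choice of centers covers every set. Assign each set to one center within distance $\delta$.

Group the states $s(U,b)$ by $b$, by $|U|$, and by the center of $U$. Keep the three other nonabsorbing states as singletons. Since $\binom d\delta\ge(d/\delta)^\delta$, there are $O(d^32^d\epsilon^\delta)$ classes.

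If $s(U,b)$ and $s(U',b)$ share a class, then $U'$ arises from $U$ by replacing at most $\delta$ cities. Replacing a city in a route changes two costs, each by at most 1. So $V_c^*$ varies by at most $2\delta$ on a class. Taking the midpoint of its range on each class gives a $\delta$-accurate combination of class indicators.

The final assertion follows from (ii), because $K_d(\delta)$ is nonincreasing in $\delta$ and at most $|\mathcal S|=2^{d+O(\log d)}$. ∎

### A.2 Proofs of Section 4

**Proof of Corollary 4.1.** A Lipschitz image of a subset of $\mathbb R^N$ has Hausdorff dimension at most $N$. A nonempty convex set has nonempty interior in its affine hull. Hence the affine hull of $\mathcal V_\Theta$ has dimension at most $N$, and its linear span has dimension at most $N+1$.

For (i), note that $\|\cdot\|_\infty\le\tau_0\|\cdot\|_{\tau,\infty}$. So $\Gamma_\tau(V,c)<d$ implies $\|V-V_c^*\|_\infty<d/(2(d+2))$, and Theorem 3.2(i) applies.

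For (ii), Theorem 3.2(ii) gives $\epsilon>0$ such that $K_d(\lceil2\epsilon d\rceil)>2^{(1-a)d}+1$ for all large $d$. This yields an instance $c$ satisfying the first inequality.

Suppose $V_0,\dots,V_{d+2}\in\mathcal V_\Theta$ satisfy $\|V_{i+1}-B_cV_i\|_\infty\le\rho$ for all $i$. Since $B_c$ is nonexpansive and $B_c^{d+2}V_0=V_c^*$,
$$2\epsilon d\le\|V_{d+2}-V_c^*\|_\infty\le(d+2)\rho.$$
Thus $\rho\ge\epsilon$. A constant sequence gives the second inequality. Choosing each $V_{i+1}$ closest to $B_cV_i$ gives the third. ∎

**Proof of Theorem 4.3.** Each $T\in\mathcal T$ is a union of sets $D_j$. It is therefore determined by $T\cap D'$, and also by $T\cap D''$. For functions $g(X')$ and $h(X'')$ of unit norm, Cauchy–Schwarz and Parseval give
$$\big|\mathbb E[g(X')h(X'')\psi(X'\cup X'')]\big|=\Big|\sum_{T\in\mathcal T}a_T\,\hat g(T\cap D')\,\hat h(T\cap D'')\Big|\le\epsilon^{\delta/8}.$$

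Suppose the matrix has rank $r$. Its singular value decomposition reads
$$V(s_{X'\cup X''})=\sum_{i=1}^r\lambda_i\,g_i(X')\,h_i(X''),$$
with orthonormal families $(g_i)$ and $(h_i)$ and with $\sum_i\lambda_i^2=\mathbb E[V(s_X)^2]\le9d^2$. By Proposition 3.5(iii),
$$1\le\epsilon^{\delta/8}\sum_i|\lambda_i|\le3d\sqrt r\,\epsilon^{\delta/8}.$$
Hence $r\ge\epsilon^{-\delta/4}/(9d^2)$. ∎

**Proof of Corollary 4.4.** Take $\delta=\lfloor\epsilon_0d\rfloor$ and $\epsilon_1=\epsilon_0/4$, and let $c$ be the instance of Theorem 4.3. For large $d$, the function $V$ is $\delta/2$-accurate.

At the state $s_{X'\cup X''}$, the embedding is the sum of $\sum_{u\in X'}e_{u,1}\in[-Rd,Rd]^K$ and a vector that depends only on $X''$. Round each coordinate of the first summand to the nearest multiple of $\delta$ in case (i), and of $\delta/K$ in case (ii). This changes $V$ by at most $\delta/2$ on these states. Leaving the other states unchanged, we get a $\delta$-accurate function. By Theorem 4.3, its matrix has rank $2^{\Omega(d)}$.

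In case (i), that matrix has at most $(2Rd/\delta+2)^K$ distinct rows. In case (ii), it is a sum of $K$ matrices, each with at most $2KRd/\delta+2$ distinct rows. Both claims follow because $d/\delta=O(1)$. ∎

**Proof of Proposition 4.5.** Fix a layer and number its states $1,\dots,M$ by increasing used weight. Along this order $V_c^*$ is nonincreasing, with values in $[0,\mathrm{OPT}(c)]$. Hence
$$V_c^*(i)=\sum_{j=1}^M\lambda_j\mathbf 1[i\le j],\qquad\lambda_j\ge0,\quad\sum_j\lambda_j\le\mathrm{OPT}(c).$$

Put $r=\lceil\log M\rceil+1$. Let $p_i$ be the indicator vector of the $r$ dyadic intervals that contain $i$. Let $q_j$ be the indicator vector of a partition of $\{1,\dots,j\}$ into at most $r$ dyadic intervals. Then $\langle p_i,q_j\rangle=\mathbf 1[i\le j]$, and all these vectors have squared norm at most $r$.

We use the Johnson–Lindenstrauss lemma [22] in its inner-product form. For any $2M$ vectors of norm at most 1 and any $0<\zeta<1$, some linear map into dimension $O(\zeta^{-2}\log(2M))$ preserves all their inner products within $\zeta$.

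Apply it with $\zeta=\epsilon/r$ to the vectors $p_i/\sqrt r$ and $q_j/\sqrt r$, and call the map $A$. The features $\phi(i)=Ap_i$ have dimension $O(r^3/\epsilon^2)$ and do not depend on $c$. The weights $\theta_c=\sum_j\lambda_jAq_j$ give error at most $\epsilon\,\mathrm{OPT}(c)$. Use separate coordinates for each of the $d+1$ layers. ∎

**Proof of Proposition 4.6.** Let $L(U)$ be the length of a shortest closed tour through $U$, with $L(\emptyset)=0$. Then $|V_c^*(s(U,b))+L(U)|=O(1)$. After a perturbation that changes all values by at most 1, we may assume that the cities lie in the open square and that no two share a coordinate.

Put $g=\lceil\epsilon\sqrt d\rceil$. Cut the square into $g$ vertical strips, and each strip into $g$ rectangles. Make the cuts avoid the cities and divide them as evenly as possible. Each rectangle $Q$ contains at most $\lceil d/g^2\rceil\le\lceil1/\epsilon^2\rceil$ cities, and the perimeters sum to $4g$.

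Karp [21] shows that $L(U\cap Q)$ is at most the length inside $Q$ of an optimal tour of $U$, plus $\frac32$ times the perimeter of $Q$. Conversely, take the tours of the sets $U\cap Q$, the boundary cycles of all rectangles, and a doubled segment joining each tour to its boundary. These form a connected Eulerian multigraph, which can be shortcut to a tour of $U$. Therefore
$$\Big|L(U)-\sum_QL(U\cap Q)\Big|=O(g).$$

The sum is a polynomial of degree at most $\lceil1/\epsilon^2\rceil$ in the indicators $\mathbf 1[u\in U]$. Take as features all monomials of at most this degree, together with indicators of the three other nonabsorbing states. These features do not depend on the instance, and there are at most $d^{\lceil1/\epsilon^2\rceil}+3$ of them. ∎
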